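# Quantile Temporal-Difference Learning with Frozen Targets Is Minimax Optimal in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile temporal-difference learning (QTD) estimates a return distribution by moving $m$ atoms per state with bounded, sign-based updates. Its published finite-sample guarantees rest on density conditions and have model-dependent constants. We study the usual update with a periodically frozen target and a geometric step size that restarts in each period. Let $H$ be the effective horizon. For arbitrary bounded rewards, $T$ transitions per state determine the return CDF at every level $\tau$ to within $\sqrt{H\tau(1-\tau)/T}+H^2/T+H/m$, up to logarithmic factors and a negligible horizontal shift. No estimator can improve the leading term. In particular, the method attains the minimax sample complexity $\widetilde O(H^3/\varepsilon^2)$ in the $1$-Wasserstein distance. It uses each transition once, stores two quantile tables, and needs no replay or variance reduction. The guarantee extends to a single Markov trajectory and to rewards without a mean. The proof bounds the iterates by random analytic functions, one for each spatial scale, along which the errors of successive periods add as a martingale.

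**Keywords:** distributional reinforcement learning; quantile temporal-difference learning; target networks; minimax sample complexity.

## 1 Introduction

Distributional reinforcement learning estimates the whole law of the discounted return [3]. Categorical methods learn probabilities on a fixed grid. Quantile temporal-difference learning (QTD) fixes the probabilities and learns the locations [8]. It therefore needs no grid, and it is well suited to heavy-tailed rewards [19].

The theory of the two approaches is uneven. Write $H=(1-\gamma)^{-1}$. For any rewards in $[0,1]$, categorical methods reach $1$-Wasserstein error $\varepsilon$ with the minimax number $\widetilde O(H^3/\varepsilon^2)$ of samples per state [17, 20]. For QTD, Cheng, Li, Peng and Zhang [4] proved a last-iterate bound of order $\sqrt{m/T}$. That bound requires Lipschitz reward densities and a burn-in polynomial in $m$, and it involves a model-dependent constant $c_{\mathcal M}$. This raises the question: *can the quantile update attain the minimax rate on every model while seeing each transition only once?*

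We show that it can, after two changes of scheduling. The bootstrap target is frozen during each period, as it is in deep implementations of QTD [8, 15]. The step size, common to all quantiles, decays geometrically within a period and is then reset.

The obstacle is bias. A period with $n$ samples makes a CDF error of order $n^{-1/2}$, and nothing forces this error to be centered. Adding such errors over $H$ periods gives only a sample complexity of $H^5/\varepsilon^2$. One cannot linearize around the truth, because the return law may have atoms and gaps. We linearize instead around a smooth function that lies below the learned CDF. This function must carry all earlier noise and remain smooth, and constructing it is the main step of the proof.

Our contributions are the following.

(i) We prove a distribution-free, variance-sensitive error band for the learned CDF, and show that its leading term is optimal.

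(ii) We deduce the minimax Wasserstein sample complexity, together with guarantees for a single trajectory and for heavy tails.

(iii) We develop a multiscale comparison argument that makes linearization available without any regularity of the model.

**Related work.** Rowland et al. [18] proved asymptotic convergence of QTD. Model-based estimation of its fixed point is studied in [6, 7]. The closest work is [4] and its sequel [5]. The latter shows that rank-dependent step sizes attain the optimal powers of $T$ and $m$, also along a trajectory, and that horizon-free nonincreasing common step sizes do not. Its upper bounds assume reward densities and have model-dependent constants. Bounds of Wang, as described in [5, Section 1.2], also depend on the return densities. The results of [4, 5] concern the projected fixed point and include $W_\infty$, whereas ours concern the return law itself, so they are not special cases of ours.

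Several ingredients are borrowed. Phased TD updates appear in [12], step-size restarts in [14], and geometric decay as a way to adapt to unknown curvature in [10, 11]. Our analysis of one period follows the entrance-and-capture argument of [4] and yields a one-sided Bahadur representation [2]. Summing variances along the Bellman recursion is standard [1] and was carried to CDFs in [20]. Comparison with mollified subsolutions goes back to Krylov [13]. Picard iteration on shrinking complex domains comes from the abstract Cauchy–Kovalevskaya theorem [16].

**Paper organization.** Section 2 describes the algorithm and Section 3 states the results. Section 4 derives the main theorem from three lemmas. The appendices prove these lemmas and the remaining statements.

## 2 Problem Setup

### 2.1 Distributional policy evaluation

Fix a policy $\pi$ in a Markov decision process with finite state space $\mathcal S$ and discount factor $\gamma\in(0,1)$. Let $Q_s$ be the joint law of the reward and next state $(r,s')$ from state $s$. Unless stated otherwise, our only assumption is $r\in[0,1]$. The return $\sum_t\gamma^tr_t$ from $s$ has law $\eta^\pi(s)$ on $[0,H]$ and CDF $F(s,\cdot)$.

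For a function $f(s,x)$ and a sample $(r,s')\sim Q_s$, define
$$
(\widehat{\mathcal T}f)(s,x)=f\Big(s',\frac{x-r}{\gamma}\Big),\qquad \mathcal Tf=\mathbb E\,\widehat{\mathcal T}f .
$$
The distributional Bellman equation is $\mathcal TF=F$.

### 2.2 Synchronous QTD with frozen targets

The algorithm has positive integer parameters $m$, $L$ and $n\ge 2L$. Set
$$
\tau_i=\frac{2i-1}{2m},\qquad \kappa=\frac Ln,\qquad \alpha_t=(1-\kappa)^t,\qquad K=\lceil HL\rceil,\qquad T=nK .
$$
Period $k=0,\dots,K-1$ has target $\theta^{(k)}\in\mathbb R^{\mathcal S\times[m]}$ and starts from $\vartheta_0=\theta^{(k)}$. For $t=0,\dots,n-1$, each state $s$ receives a fresh sample $(r,s')\sim Q_s$ and is updated by
$$
\vartheta_{t+1}(s,i)=\vartheta_t(s,i)+\alpha_t\Big\{\tau_i-\frac1m\sum_{l=1}^m\mathbf 1\{r+\gamma\theta^{(k)}(s',l)<\vartheta_t(s,i)\}\Big\}. \tag{1}
$$
The next target is $\theta^{(k+1)}=\vartheta_n$. Thus $T$ is the number of samples per state.

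Let $\eta_k(s)$ be the uniform law on the atoms $\theta^{(k)}(s,\cdot)$, and let $F_k(s,\cdot)$ be its CDF. We write $\widehat{\mathcal T}_{k,t}$ for the operator formed from the samples at step $t$ of period $k$, and $\mathcal F_k$ for the history before period $k$.

The initial entries are arbitrary in $[-H,2H]$. As in [4], all iterates remain in this interval. Indeed, every sampled target lies in $[-H+1,2H-1]$, a coordinate outside that range moves toward it, and no step exceeds one.

## 3 Main Results

**Theorem 3.1 (Distribution-free error band).** *There are universal constants $C_*$ and $C$ with the following property. Let $\delta\in(0,1)$ and $L\ge C_*\log(2|\mathcal S|mnH/\delta)$. Put $\zeta=e^{-L/4}$ and*
$$
\Delta(\tau)=C\Big(L^8\sqrt{\frac{H\tau(1-\tau)}{T}}+\frac{L^{16}H^2}{T}+\frac{LH}{m}\Big).
$$
*With probability at least $1-\delta$, for all $s\in\mathcal S$ and $x\in\mathbb R$,*
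$$
\begin{aligned}
F_K(s,x+\zeta)&\ge F(s,x)-\Delta(F(s,x)),\\
F_K(s,x-\zeta)&\le F(s,x)+\Delta(F(s,x)).
\end{aligned}\tag{2}
$$

Up to logarithms, the leading term is the error of the empirical CDF of $T/H$ independent returns. It shrinks in both tails. The horizontal tolerance $\zeta$ accommodates atoms and costs only powers of $\log(1/\zeta)$. By contrast, a fixed grid needs order $H/\zeta$ points to locate an unknown point mass to within $\zeta$.

**Corollary 3.2 (Wasserstein error).** *On the event of Theorem 3.1, every state satisfies*
$$
W_1(\eta_K(s),\eta^\pi(s))\le C\Big(L^8\sqrt{\frac HT}\int\sqrt{F(s,x)(1-F(s,x))}\,dx+\frac{L^{16}H^3}{T}+\frac{LH^2}{m}\Big).
$$
*Hence, for $\varepsilon\in(0,1]$, error $\varepsilon$ at all states is reached with $T=\widetilde O(H^3/\varepsilon^2)$ and $m=\widetilde O(H^2/\varepsilon)$.*

The last term agrees, up to the factor $L$, with the approximation bound $H^2/(2m)$ for the projected fixed point [18].

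If reward densities are bounded, as in [4], then $F$ is Lipschitz. In that case (2) gives Kolmogorov–Smirnov error $\varepsilon$ with $T=\widetilde O(H/\varepsilon^2+H^2/\varepsilon)$, and the density bound enters only logarithmically. The model-based bound of [21] for this metric is $\widetilde O(H^4/\varepsilon^2)$.

A standard two-point argument shows that the leading terms are sharp up to logarithms.

**Proposition 3.3 (Lower bound).** *Let $H\ge2$, $\tau\in(0,1/2]$ and $T\ge H/\tau$. There are two three-state models with a state $o$ such that $F(o,H/2)\in[\tau,3\tau/2]$ and $|F(o,x)-F(o,H/2)|\le 4|x-H/2|/H$. With $T$ samples per state, any estimator of $F(o,H/2)$ errs by at least $\frac14\sqrt{H\tau/T}$ with probability at least $1/4$ in one of the two models. The same holds for estimators of $\eta^\pi(o)$, with $W_1$ error $\frac1{12}\sqrt{H^3\tau/T}$.*

Next suppose that the data are a single trajectory of an irreducible chain. Let $\mu_{\min}$ be its smallest stationary probability and $t_{\rm hit}$ its largest expected hitting time. In each period, apply (1) at the first $n$ visits to each state, with $t$ counting the visits to that state. End the period when every state has been updated $n$ times.

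**Corollary 3.4 (Single trajectory).** *Theorem 3.1 and Corollary 3.2 hold for this procedure. With probability at least $1-\delta$ it uses at most $3L(T/\mu_{\min}+Kt_{\rm hit})$ transitions. A trajectory of length*
$$
\widetilde O\Big(\frac{H^3}{\mu_{\min}\varepsilon^2}+Ht_{\rm hit}\Big)
$$
*therefore suffices for $W_1$ error $\varepsilon\in(0,1]$.*

The procedure needs neither $\mu_{\min}$ nor $t_{\rm hit}$. Its leading term matches that of variance-reduced categorical TD [17].

Because the range of the rewards enters (2) only through $\zeta$, boundedness can also be dropped.

**Corollary 3.5 (Heavy tails).** *Suppose the rewards are real-valued and $\max_s\mathbb E_{Q_s}|r|^\beta\le1$ for some $\beta\in(0,1]$. Start from zero, multiply every step size by $2e^{L/8}$, and assume $\beta L\ge C_*\log(2|\mathcal S|mnH/\delta)$. Then (2) holds with probability at least $1-2\delta$, with $\zeta=3e^{-L/8}$ and a larger $C$.*

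After rescaling, this covers Cauchy rewards, for which the value function does not exist.

## 4 Proof Sketch

Throughout, $C$ denotes universal constants that do not depend on $C_*$. We choose $C_*$ last, so that $L$ exceeds any given constant and $2|\mathcal S|mnH/\delta\le e^{L/20}$. In particular $\kappa\ge e^{-L/20}$ and $K\le nH$. State arguments are usually omitted.

We use Freedman's inequality [9] in the following form. If real or complex martingale differences are bounded by $B$ and have total conditional variance at most $V$, then their sum has modulus at most
$$
C(\sqrt{VL}+BL) \tag{3}
$$
outside an event of probability $e^{-20L}$.

### 4.1 Stage I: one period is linear where a minorant of the target is steep

Let $S_t=\sum_{l=t}^{n-1}\alpha_l$, and define the weights
$$
\omega_t(q)=e^{-qS_{t+1}}-e^{-qS_t}.
$$
These are, approximately, the weights that (1) gives to its samples when the target CDF has slope $q$. Geometric decay makes them $O(\kappa)$ over an exponentially wide range of slopes (Lemma B.1).

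**Lemma 4.1 (One period).** *Fix a universal constant $C_1\ge1$. Let $x\in[0,2H]$, $e^{-L/2}\le w\le 2H$ and $I=[-H-w/32,\,2H+w/32]$. Let $g_0,\dots,g_{n-1}$ be i.i.d. random $C^1$ functions on $I$ with a $C^2$ mean $\bar g$. Put $q=\bar g'(x)$ and $\xi_t=g_t-\bar g$. Suppose that*

*(a) $|g_t|\le C_1$ and $|g_t'|\le C_1/w$ on $I$;*

*(b) $|\bar g''(y)|\le C_1q/w$ and $\operatorname{Var}g_t(y)+w^2\operatorname{Var}g_t'(y)\le\sigma^2$ whenever $|y-x|\le w/32$;*

*(c) $qw\ge L^3\sqrt\kappa\,\sigma+L^5H\kappa$.*

*Fix $\tau\in\mathbb R$. With probability at least $1-e^{-10L}$, every sequence $\vartheta_t\in[-H,2H]$ that obeys*
$$
\vartheta_{t+1}\le\vartheta_t+\alpha_t\min\{1,\tau-g_t(y)\}\quad\text{for all }y\in I\text{ with }y\le\vartheta_t \tag{4}
$$
*satisfies the implication*
$$
\tau\le\bar g(x)+\sum_{t<n}\omega_t(q)\xi_t(x)-L^3\kappa\Big(1+\frac{\sigma^2}{qw}\Big)\quad\Longrightarrow\quad\vartheta_n\le x. \tag{5}
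$$

The first-order error in (5) is centered. The remainder is proportional to the variance and not to the standard deviation.

### 4.2 Stage II: a random analytic minorant carries the noise

Let $\Lambda(z)=1/(1+e^{L-z})$ be the logistic CDF centered at $L$. Define the smoothing operator
$$
(\mathcal K_wf)(x)=\int f(y)\,\frac1w\Lambda'\Big(\frac{x-y}{w}\Big)dy .
$$
A change of variables gives $\widehat{\mathcal T}\mathcal K_w=\mathcal K_{\gamma w}\widehat{\mathcal T}$. We therefore use scales that shrink by $\gamma$ in each period:
$$
w_{k,j}=2H\gamma^{k-K}e^{-(j-1)/L},\qquad 1\le j\le J:=\lceil L^2/3\rceil .
$$
They are all at least $e^{-L/2}$. Moreover $w_{0,j}\ge2H$, $w_{k,1}\ge2H$ and $2Lw_{K,J}\le\zeta$.

Fix $\lambda\in(0,L^{-2}]$ and put
$$
b=L^{10}\kappa(K+1/\lambda),\qquad \psi_j(\tau)=\tau-j\lambda\tau(1-\tau).
$$
For $j\le J+1$ we have $1/2\le\psi_j'\le3/2$ on $[0,1]$. Our goal is
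$$
F_K(x+\zeta)\ge\psi_{J+1}(F(x))-(J+3)b-\frac K{2m}. \tag{6}
$$
We may assume $(J+3)b<1$ and $K<2m$, since otherwise (6) is trivial.

Suppressing $j$, define
$$
\begin{aligned}
\rho_k&=b+\lambda\mathcal K_{w_k}[F(1-F)], & v_k&=\mathcal K_{w_k}[\operatorname{Var}\widehat{\mathcal T}F],\\
\Phi_k&=\mathcal K_{w_k}F-j\rho_k=\mathcal K_{w_k}\psi_j(F)-jb,\qquad & p_{k+1}&=(\mathcal T\Phi_k)' .
\end{aligned}
$$
Here $\rho_k\le1$ is a vertical tolerance, $\Phi_k$ is a lowered and smoothed copy of $F$, and $p_{k+1}$ is the slope of its Bellman image. The identity $F(1-F)-\mathcal T[F(1-F)]=\operatorname{Var}\widehat{\mathcal T}F$ gives
$$
\mathcal T\rho_k=\rho_{k+1}-\lambda v_{k+1},\qquad \mathcal T\Phi_k=\Phi_{k+1}+j\lambda v_{k+1}. \tag{7}
$$
So $\Phi_k$ gains a margin proportional to the local variance. This plays the role of the variance–drift matching in [4], but requires no density. Telescoping (7) yields
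$$
\kappa\sum_{l=1}^k\mathcal T^{k-l}(v_l+\rho_l)\le\kappa\Big(\frac1\lambda+K\Big)\rho_k\le L^{-10}\rho_k^2 . \tag{8}
$$

We now add a random perturbation $u$ to $\Phi_k$. The noise that Lemma 4.1 predicts for the next period is
$$
N_k[u]=\sum_{t<n}\omega_t(q_k[u])\,(\widehat{\mathcal T}_{k,t}-\mathcal T)(\Phi_k+u),
$$
where
$$
q_k[u]=p_{k+1}+\chi_{k+1}\,(\mathcal Tu)',\qquad \chi_k=1-\exp(-L^2w_kp_k/\rho_k).
$$
The cutoff $\chi_k$ is nearly one at steep points, and it keeps $q_k[u]$ positive at flat ones.

The recursion $u_{k+1}=\mathcal Tu_k+N_k[u_k]$ loses a derivative in each of the $K$ periods. We solve it approximately by $L$ Picard iterations, each covering all periods, so that only $L$ derivatives are lost. Put
$$
I_k=\{x\in\mathbb R:|x|\le3H\gamma^{k-K}-H\},\qquad D_k=\{x\in\mathbb C:\operatorname{dist}(x,I_k)<w_k/16\}.
$$
Each map $x\mapsto(x-r)/\gamma$ sends $I_{k+1}$ into $I_k$ and $D_{k+1}$ into $D_k$.

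**Lemma 4.2 (Analytic perturbation).** *Fix $j$ and $\lambda$. There are $\mathcal F_k$-measurable functions $u_k$, holomorphic on $D_k$ and real on the real axis, such that with probability at least $1-e^{-10L}$, for all $k$ and all states,*
$$
|u_k(x)|\le L^{-4}\rho_k(\operatorname{Re}x)\ \text{ on }D_k,\qquad |u_{k+1}-\mathcal Tu_k-N_k[u_k]|\le\kappa\ \text{ on }I_{k+1}. \tag{9}
$$

### 4.3 Stage III: flat points are covered by the next coarser scale

Call a real point $x$ *flat* at $(k,j)$ if $w_{k,j}\,p_{k,j}(x)<\rho_{k,j}(x)/L$. We do not linearize at such points.

**Lemma 4.3 (Change of scale).** *If $k\ge1$, $j\ge2$ and $x$ is flat at $(k,j)$, then*
$$
\Phi_{k,j-1}(x)\ge\Phi_{k,j}(x)+\tfrac12\rho_{k,j}(x),\qquad \rho_{k,j-1}(x)\le2\rho_{k,j}(x).
$$

Flat points thus cost one tolerance per scale, regardless of the number of periods.

### 4.4 Completing the proof of Theorem 3.1

Define
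$$
\Psi_{k,j}=\Phi_{k,j}+u_{k,j}-k\Big(\frac bK+\frac1{2m}\Big).
$$
We claim that $F_k\ge\Psi_{k,j}$ on $D_{k,j}\cap\mathbb R$ for all $k$ and $j$. The induction is on $k$ and, for fixed $k$, on $j$.

*Trivial cases.* By (9), $\Psi_{k,j}\le\mathcal K_{w_{k,j}}F-b/2<1$. For $x\ge2H$ we have $F_k(x)=1$. For $x\le w_{k,j}$ we have $\mathcal K_{w_{k,j}}F(x)\le\Lambda(1)<b/2$, so $\Psi_{k,j}(x)<0$. This proves the claim whenever $w_{k,j}\ge2H$, which includes $k=0$ and $j=1$.

It remains to treat a pair $(k+1,j)$ with $w=w_{k+1,j}<2H$ and a point $x\in[0,2H]$.

*Flat points.* If $x$ is flat, Lemma 4.3 and (9) give $\Psi_{k+1,j}(x)\le\Psi_{k+1,j-1}(x)\le F_{k+1}(x)$.

*Steep points.* Otherwise let $x_0$ be the largest multiple of $\kappa w$ not exceeding $x$. Write $p,\rho,v$ for the values of $p_{k+1},\rho_{k+1},v_{k+1}$ at $x_0$. By Lemma B.2(i), $wp\ge\rho/(2L)$.

We apply Lemma 4.1 at $x_0$ with $g_t=\widehat{\mathcal T}_{k,t}\Psi_k$. We do so conditionally on $\mathcal F_k$, on the event that $u_k$ obeys the first bound in (9). The hypotheses hold for the following reasons.

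- Each $g_t$ is bounded and holomorphic on $D_{k+1}$, so Cauchy's estimate gives (a).
- Within $w/32$ of $x_0$, (7), (9) and Cauchy's estimate give $w|(\mathcal Tu_k)'|+w^2|(\mathcal Tu_k)''|\le CL^{-4}\rho\le CL^{-3}wp$. Hence $|q-p|\le p/4$ and, by Lemma B.2(i), $|\bar g''|\le Cq/w$.
- Lemma B.2(ii) and Cauchy's integral formula give the rest of (b), with $\sigma^2=C(v+\rho)$.
- By (8), $\sqrt\kappa\,\sigma\le CL^{-5}\rho$. Also $H\kappa\le L^{-10}\rho$. This gives (c).
- Since $F_k\ge\Psi_k$ and $\Psi_k$ is continuous, the left limits of $F_k$ also dominate $\Psi_k$. So each coordinate of (1) obeys (4) with $\tau=\tau_i$.

We have $1-\chi_{k+1}(x_0)\le e^{-L/2}$. By Lemma B.1, the sum in (5) therefore differs from $N_k[u_k](x_0)$ by at most $\kappa$. At least a fraction $\min\{1,y-1/(2m)\}$ of the levels $\tau_i$ are at most $y$. Hence either $F_{k+1}(x_0)=1$, or
$$
\begin{aligned}
F_{k+1}(x_0)&\ge\big(\mathcal T\Psi_k+N_k[u_k]\big)(x_0)-CL^4\kappa\Big(1+\frac v\rho\Big)-\frac1{2m}\\
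&\ge\Psi_{k+1}(x_0)+\lambda v+\frac bK-CL^4\kappa\Big(1+\frac v\rho\Big)\\
&\ge\Psi_{k+1}(x_0)+L\kappa .
\end{aligned}
$$
The second line uses (7) and (9). The third uses $\kappa/\rho\le L^{-10}\lambda$ and $b/K\ge L^{10}\kappa$. Now $F_{k+1}$ is nondecreasing and $\Psi_{k+1}$ is $C/w$-Lipschitz on $I_{k+1}$, so $F_{k+1}(x)\ge\Psi_{k+1}(x)$. The claim follows.

*The lower half of the band.* At $(K,J)$ the claim gives
$$
F_K\ge\mathcal K_{w_{K,J}}\psi_{J+1}(F)-(J+2)b-\frac K{2m}\quad\text{on }[-2H,2H].
$$
The function $\psi_{J+1}(F)$ is a CDF, and the kernel has mass at most $e^{-L}\le b$ beyond $2Lw_{K,J}\le\zeta$. This proves (6), which is trivial when $|x+\zeta|>2H$.

Run the argument for $\lambda=2^{-i}L^{-2}$, $0\le i\le L$. Counting all states, levels, periods, scales and grid points, Lemmas 4.1 and 4.2 are used at most $e^{3L}$ times. The total failure probability is thus below $\delta/2$. For $\tau=F(x)$, the best $\lambda$ in this list makes the loss in (6) at most
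$$
CL^2\Big(\sqrt{L^{10}\kappa\tau(1-\tau)}+L^{10}\kappa(K+L^2)\Big)+\frac K{2m}\le\Delta(\tau),
$$
where we used $\kappa=LK/T$ and $K\le2HL$.

*The upper half.* Replace $r$ by $1-r$ and $\theta(s,i)$ by $H-\theta(s,m+1-i)$. The recursion keeps its form, except that the inequality inside (1) becomes non-strict. This preserves (4) and the invariant interval. The lower half for the reflected model is the second inequality of (2) for left limits, and right-continuity gives it as stated. ∎

## 5 Conclusion

With frozen targets and restarted geometric step sizes, the quantile update attains the minimax Wasserstein sample complexity in one pass and without regularity assumptions. It also has the optimal leading error at each probability level, including for heavy-tailed rewards.

The analysis uses the frozen target in an essential way and makes no claim about QTD with a continuously moving target. We have not optimized the logarithmic factors, and we do not know whether the term $H^2/T$ in (2) can be reduced to $H/T$.

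## Appendix A. Proofs for Sections 3 and 4

### A.1 Proof of Lemma 4.1: One period

Put
$$
\nu=L\sqrt\kappa\,\sigma+L^3\kappa,\qquad E=L^3\kappa\Big(1+\frac{\sigma^2}{qw}\Big),\qquad h=\frac{w}{128C_1}.
$$
Conditions (a) and (c) give
$$
qw\le C_1,\qquad E\le\nu\le qw/L^2,\qquad \nu^2/(qw)\le2E/L .
$$
In particular $q\le\kappa e^L$, so Lemma B.1 applies.

By (3), $|\sum_t\omega_t(q)\xi_t(x)|\le\nu$. If $\tau>\bar g(x)+\nu$, the premise of (5) is then false. If $\tau<\bar g(x)-2\nu$, raise $\tau$ to that value; both (4) and the premise remain true. So assume $|\tau-\bar g(x)|\le2\nu$.

Let $t_0$ be the first $t$ with $qS_t\le L$. Condition (c) gives $q\ge L^5\kappa/2$, and $S_0\ge1/(2\kappa)$, so $t_0\ge1$. By (15) below,
$$
\alpha_tq\le4L\kappa\le\tfrac12\quad(t\ge t_0-1),\qquad qS_{t_0}\ge L-1,\qquad \alpha_{t_0}\le\tfrac12 .
$$

*Entrance.* Let $y=x+h$. By (b), $\bar g(y)-\tau\ge qh/2$. By (3),
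$$
\Big|\sum_{t=l}^{t_0-1}\alpha_t\xi_t(y)\Big|\le\frac{\nu\alpha_l}{\kappa}\quad\text{for all }l\le t_0 .
$$
Therefore, if $\vartheta_t\ge y$ for all $l\le t<t_0$, then (4) gives
$$
\vartheta_{t_0}\le\vartheta_l+\frac1\kappa\Big\{\nu\alpha_l-\frac{qh}2(\alpha_l-\alpha_{t_0})\Big\}. \tag{10}
$$
For $l=0$ the right side is at most $2H-qh/(8\kappa)<-H$, which is impossible. So there is a last time $l-1<t_0$ at which the sequence is below $y$. Then $\vartheta_l\le y+2\alpha_l\le y+\nu\alpha_l/\kappa$. Since $2\nu\le qh/2$, inequality (10) gives
$$
\vartheta_{t_0}\le y+2\nu\alpha_{t_0}/\kappa\le y+8L\nu/q\le x+2h .
$$

*Capture.* Define $y_{t_0}=x+2h$ and $y_{t+1}=y_t+\alpha_t(\tau-g_t(y_t))$, stopped if $|y_t-x|>4h$. For $t\ge t_0$ we have $\alpha_t|g_t'|\le1$. The update map is thus nondecreasing on $I$, and (4) gives $\vartheta_t\le y_t$ up to the stopping time.

The error $e_t=y_t-x$ satisfies
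$$
e_{t+1}=(1-\alpha_tq)e_t+\alpha_t\{\tau-\bar g(x)-\xi_t(y_t)\}-\alpha_tR_t,\qquad |R_t|\le\frac{C_1qe_t^2}{2w}.
$$
Let $z_t$ solve the same recursion without $R_t$, starting from $z_{t_0}=0$. Then $qz_t$ is a weighted sum of the terms in braces. The weights are deterministic, are at most $4L\kappa$, and sum to at most one. By (3), applied to the stopped noise, $q|z_t|\le C\nu$ for all $t$.

Put $d_t=|e_t-z_t|$. As long as $d_t\le2h$,
$$
d_{t+1}\le(1-\alpha_tq/2)\,d_t+C\alpha_t\frac{\nu^2}{qw}.
$$
Since $\nu/q\le w/L^2$, induction gives $d_t\le2h$ and $|e_t|\le3h$. Stopping therefore never occurs, and
$$
d_t\le2h\,e^{-q(S_{t_0}-S_t)/2}+\frac{C\nu^2}{q^2w}. \tag{11}
$$

*Linearization.* With $\tilde\omega_t=\alpha_tq\prod_{l=t+1}^{n-1}(1-\alpha_lq)$, we have
$$
qz_n=\sum_{t\ge t_0}\tilde\omega_t\{\tau-\bar g(x)-\xi_t(y_t)\}.
$$

First replace $\xi_t(y_t)$ by $\xi_t(x)$. The indices with $qS_t>L/2$ have total weight at most $e^{1-L/2}\le\kappa$. For the other indices, (11) gives $|e_t|\le C\nu/q$. The difference $\xi_t(y_t)-\xi_t(x)$ is conditionally centered, is bounded by $C|e_t|/w$, and has conditional variance at most $\sigma^2e_t^2/w^2$. Apply (3) after inserting the predictable indicator of $\{|e_t|\le C\nu/q\}$. The replacement then costs at most $C\kappa+C\nu^2/(qw)$.

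Next replace $\tilde\omega_t$ by $\omega_t(q)$. Since $\sum_{t\ge t_0}(\alpha_tq)^2\le4L^2\kappa$, their ratio is $1+O(L^2\kappa)$. Both $\sum_{t<t_0}\omega_t(q)$ and $1-\sum_{t\ge t_0}\tilde\omega_t$ are at most $e^{1-L}$. Combining these estimates with (11),
$$
qe_n\le\tau-\bar g(x)-\sum_{t<n}\omega_t(q)\xi_t(x)+C\Big(L^2\kappa+\frac{\nu^2}{qw}\Big).
$$
The last term is at most $E$. So the premise of (5) gives $\vartheta_n\le y_n\le x$. We used (3) at most $2n+4$ times, which gives the stated probability. ∎

### A.2 Proof of Lemma 4.2: Analytic perturbation

For real $\ell\in[0,L+1]$, let
$$
D_k^\ell=\Big\{x\in\mathbb C:\operatorname{dist}(x,I_k)<\frac{w_k}8\Big(1-\frac\ell{2L}\Big)\Big\}.
$$
Then $D_k^L=D_k$, and $x\mapsto(x-r)/\gamma$ maps $D_{k+1}^\ell$ into $D_k^\ell$. On the right side of every estimate below, $p$, $\rho$ and $v$ are evaluated at $\operatorname{Re}x$.

*Sensitivity of the slope.* Suppose $d$ is holomorphic and $|d|\le a\rho_k$ on $D_k^\ell$. By (7), $|\mathcal Td|\le a\rho_{k+1}$ on $D_{k+1}^\ell$. Cauchy's estimate and Lemma B.2(i) then give
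$$
|(\mathcal Td)'|\le CLa\,\rho_{k+1}/w_{k+1}\quad\text{on }D_{k+1}^{\ell+1/2}.
$$
By the same lemma, $p_{k+1}/\rho_{k+1}$ is holomorphic with positive real part on $D_{k+1}^0$. Since $|1-e^{-z}|\le|z|$ for $\operatorname{Re}z\ge0$, we get $|\chi_{k+1}|\le CL^2w_{k+1}p_{k+1}/\rho_{k+1}$. Hence
$$
|\chi_{k+1}(\mathcal Td)'|\le CL^3a\,p_{k+1}\quad\text{on }D_{k+1}^{\ell+1/2}. \tag{12}
$$
If $a\le L^{-4}$, it follows that $q_k[d](x)$ lies within relative distance $e^{1/8}-1+C/L\le1/4$ of $p_{k+1}(\operatorname{Re}x)$. Lemma B.1 thus applies to these slopes.

*The iteration.* Put $a_\ell=2^{-\ell}L^{-4}$. For $\ell=1,\dots,L$ we define functions $d_k^\ell$ with $d_0^\ell=0$. Write $u_k^\ell=d_k^1+\dots+d_k^\ell$ and $u_k^0=0$. Let $\mathcal E_k^\ell\in\mathcal F_k$ be the event that $|d_k^i|\le a_i\rho_k$ on $D_k^i$ for all $i\le\ell$ and all states. Set
$$
\begin{aligned}
d_{k+1}^1&=\mathcal Td_k^1+N_k[0],\\
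d_{k+1}^{\ell+1}&=\mathcal Td_k^{\ell+1}+\mathbf 1_{\mathcal E_k^\ell}\big(N_k[u_k^\ell]-N_k[u_k^{\ell-1}]\big).
\end{aligned}
$$
On $\mathcal E_k^\ell$ both $u_k^\ell$ and $u_k^{\ell-1}$ are bounded by $L^{-4}\rho_k$. So $d_k^{\ell+1}$ is always holomorphic on $D_k^{\ell+1/2}$. It is also $\mathcal F_k$-measurable and real on the real axis.

Write the forcing term as $\sum_tY_{k,t}$. For $\ell\ge1$, on $\mathcal E_k^\ell$,
$$
\begin{aligned}
Y_{k,t}={}&\big\{\omega_t(q_k[u_k^\ell])-\omega_t(q_k[u_k^{\ell-1}])\big\}(\widehat{\mathcal T}_{k,t}-\mathcal T)(\Phi_k+u_k^\ell)\\
&+\omega_t(q_k[u_k^{\ell-1}])\,(\widehat{\mathcal T}_{k,t}-\mathcal T)d_k^\ell .
\end{aligned}
$$
Everything here except $\widehat{\mathcal T}_{k,t}$ is $\mathcal F_k$-measurable. Thus $Y_{k,t}$ is centered given all earlier samples.

Put $A_0=1$ and $A_\ell=L^3a_\ell$ for $\ell\ge1$. By (12), Lemma B.1 and Lemma B.2(ii), the following hold on $D_{k+1}^{\ell+1/2}$ for every $\ell\ge0$:
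$$
|Y_{k,t}|\le CA_\ell\kappa,\qquad \sum_t|Y_{k,t}|\le CA_\ell,\qquad \sum_t\mathbb E\big[|Y_{k,t}|^2\mid\mathcal F_k\big]\le CA_\ell^2\kappa(v_{k+1}+\rho_{k+1}). \tag{13}
$$

*Contraction.* For fixed $(s,x)$,
$$
d_k^{\ell+1}(s,x)=\sum_{l<k}\sum_{t<n}(\mathcal T^{k-1-l}Y_{l,t})(s,x)
$$
is a sum of martingale differences bounded by $CA_\ell\kappa$. By Jensen's inequality, (13) and (8), their total conditional variance is at most $CA_\ell^2L^{-10}\rho_k^2$. So (3) gives
$$
|d_k^{\ell+1}(s,x)|\le CA_\ell L^{-9/2}\rho_k\le\tfrac14a_{\ell+1}\rho_k . \tag{14}
$$

By (13), $|d_k^{\ell+1}|\le CK$ on $D_k^{\ell+1/2}$. The function is therefore $CKL/w_k$-Lipschitz on $D_k^{\ell+1}$. That domain has an $e^{-2L}w_k$-net with at most $e^{5L}$ points. Since $a_{\ell+1}\rho_k\ge2^{-L}\kappa$, inequality (14) on the net implies $|d_k^{\ell+1}|\le a_{\ell+1}\rho_k$ on the whole domain. A union bound shows that all events $\mathcal E_k^\ell$ hold with probability at least $1-e^{-10L}$.

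Take $u_k=u_k^L$. On these events the first bound in (9) holds, and the forcing terms telescope to
$$
u_{k+1}=\mathcal Tu_k+N_k[u_k^{L-1}].
$$
The second estimate in (13), with $\ell=L$, gives $|N_k[u_k^L]-N_k[u_k^{L-1}]|\le C2^{-L}\le\kappa$. ∎

### A.3 Proof of Lemma 4.3: Change of scale

For every real $z$,
$$
|\Lambda(e^{-1/L}z)-\Lambda(z)|\le C\Lambda'(z)+e^{-L}.
$$
Indeed, for $z\le0$ both values are at most $e^{-L}$, and for $z\ge3L$ both are at least $1-e^{-L}$. In between, the arguments differ by at most $3$, and $\log\Lambda'$ is $1$-Lipschitz.

Write $w=w_{k,j}$ and $w'=w_{k,j-1}=e^{1/L}w$. For a $2$-Lipschitz function $\psi$ with $\psi(0)=0$, we have
$$
\mathcal K_w\psi(F)(x)=\int\Lambda\Big(\frac{x-y}w\Big)\,d\psi(F(y)).
$$
At a flat point, Lemma B.2(i) therefore gives
$$
|(\mathcal K_{w'}-\mathcal K_w)\psi(F)(x)|\le C\big(wp_{k,j}(x)+e^{-L}\big)\le C\rho_{k,j}(x)/L .
$$
Both claims now follow from the identities
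$$
\begin{aligned}
\Phi_{k,j-1}-\Phi_{k,j}&=\rho_{k,j}+(\mathcal K_{w'}-\mathcal K_w)\psi_{j-1}(F),\\
\rho_{k,j-1}-\rho_{k,j}&=\lambda(\mathcal K_{w'}-\mathcal K_w)[F(1-F)].
\end{aligned}
$$
∎

### A.4 Proofs for Section 3

*Proof of Corollary 3.2.* By (2),
$$
|F_K(x)-F(x)|\le F(x+\zeta)-F(x-\zeta)+\Delta(F(x-\zeta))+\Delta(F(x+\zeta)).
$$
The left side vanishes outside $[-H,2H]$. Integrate over this interval. The first difference contributes at most $2\zeta\le2/n\le4LH/T$, which gives the displayed bound. The integral in that bound is at most $H/2$. For the last claim, take $L\asymp\log(2|\mathcal S|H/(\varepsilon\delta))$, $n\asymp L^{15}H^2/\varepsilon^2$ and $m\asymp LH^2/\varepsilon$. ∎

*Proof of Proposition 3.3.* State $o$ pays $1/2$ and repeats with probability $\gamma$. On leaving, it enters an absorbing state paying $0$ with probability $a$, and otherwise an absorbing state paying $1$. The two models have $a=\tau$ and $a=\tau'=\tau+\frac12\sqrt{H\tau/T}$.

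The return is $H/2\pm\gamma^NH/2$, where $\mathbb P(N\ge l)=\gamma^{l-1}$ for $l\ge1$. Thus $F(o,H/2)=a$, and $\mathbb P(\gamma^N\le y)\le2y$ gives the stated regularity. Since $\mathbb E\gamma^N=\gamma/(1+\gamma)\ge1/3$, the two means differ by at least $H(\tau'-\tau)/3$. The two laws are at least this far apart in $W_1$.

The Kullback–Leibler divergence between the two experiments is at most
$$
\frac TH\cdot\frac{(\tau'-\tau)^2}{\tau(1-\tau)}\le\frac12 .
$$
By Pinsker's inequality, every test errs with probability at least $1/4$ in one of the models. An estimate within half the separation identifies the model, which proves both claims. ∎

*Proof of Corollary 3.4.* For each period $k$ and state $s$, prepare an independent i.i.d. sequence with law $Q_s$. Generate the trajectory by reading the next unused entry for the current period and state. This produces a trajectory with the correct law. Because the target is frozen, row $s$ of $\theta^{(k+1)}$ depends only on $\theta^{(k)}$ and the first $n$ entries of the sequence for $(k,s)$. The output therefore has exactly the synchronous law.

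By Kac's formula, the expected time to observe $n$ transitions from a given state is at most $M=t_{\rm hit}+n/\mu_{\min}$, from any start. By Markov's inequality, each window of $\lceil2M\rceil\le3M$ steps achieves this with conditional probability at least $1/2$. So the probability that some period exceeds $3ML$ steps is at most $K|\mathcal S|2^{-L}\le\delta$. ∎

*Proof of Corollary 3.5.* Let $R=e^{L/8}$ and clip the rewards to $[-R,R]$. The probability that some observed reward is changed is at most $|\mathcal S|TR^{-\beta}\le\delta$. The maps $r\mapsto(r+R)/(2R)$ and $\theta\mapsto(\theta+RH)/(2R)$ turn the clipped run into the algorithm of Section 2. So (2) holds for the clipped return CDF $\tilde F$, with horizontal tolerance $2/R$.

Split the return at time $K$ and use subadditivity of $y\mapsto y^\beta$. The clipped and true returns then differ by more than $1/R$ with probability at most
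$$
KR^{-\beta}+\frac{R^\beta\gamma^{\beta K}}{1-\gamma^\beta}\le Ke^{-\beta L/8}+\frac H\beta e^{-7\beta L/8}\le\frac1n .
$$
Thus $\tilde F(x+1/R)\ge F(x)-1/n$.

Write $\Delta(\tau)=A\sqrt{\tau(1-\tau)}+B$. The function $\tau-A\sqrt{\tau(1-\tau)}$ is convex and vanishes at zero, so its positive part is nondecreasing. It changes by at most $1/n+A/\sqrt n\le CB$ when $\tau$ changes by $1/n$. This transfers the first inequality of (2) from $\tilde F$ to $F$. The second is symmetric. ∎

## Appendix B. Technical Lemmas

**Lemma B.1 (Weights).** *Let $0<p\le\kappa e^L$. There are numbers $\bar\omega_t\le C\kappa$ with $\sum_t\bar\omega_t\le C$ such that all complex $q,q'$ within $p/4$ of $p$ satisfy*
$$
|\omega_t(q)|\le\bar\omega_t,\qquad |\omega_t(q)-\omega_t(q')|\le\bar\omega_t\,|q-q'|/p .
$$

*Proof.* We have $\omega_t(q)=\int_{S_{t+1}}^{S_t}qe^{-qy}\,dy$. On the disc $|q-p|\le p/2$ its modulus is at most $\frac32\alpha_tp\,e^{-pS_{t+1}/2}$. By Cauchy's estimate, both bounds hold with $\bar\omega_t=6\alpha_tp\,e^{-pS_{t+1}/2}$.

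Since $\alpha_t\le2\alpha_{t+1}=2\kappa S_{t+1}+2\alpha_n$ and $\alpha_n\le e^{-L}$,
$$
\alpha_tp\le2\kappa(pS_{t+1}+1). \tag{15}
$$
This gives $\bar\omega_t\le C\kappa$. It also gives $pS_t\le2pS_{t+1}+1$, and so
$$
\sum_t\bar\omega_t\le C\sum_t\alpha_tp\,e^{-pS_t/4}\le C\int_0^\infty e^{-y/4}\,dy .
$$
∎

**Lemma B.2 (Smoothing).** *The functions $\Phi_k,p_k,\rho_k,v_k$ are holomorphic on the strip $|\operatorname{Im}x|<w_k$, and $|\Phi_k|\le C$ there.*

*(i) Each $f\in\{p_k,\rho_k,v_k\}$ satisfies $|f(x+z)-f(x)|\le(e^{|z|/w_k}-1)f(x)$ for real $x$ and complex $|z|<w_k$. Moreover,*
$$
\frac12\int\Lambda'\Big(\frac{x-y}{w_k}\Big)dF(y)\le w_kp_k(x)\le1 .
$$

*(ii) For $x\in D_{k+1}^0$ we have $\operatorname{Var}(\widehat{\mathcal T}\Phi_k)(x)\le Cv_{k+1}(\operatorname{Re}x)$. If $|u(x)|\le a\rho_k(\operatorname{Re}x)$ on $D_k^\ell$, then $\mathbb E|\widehat{\mathcal T}u(x)|^2\le a^2\rho_{k+1}(\operatorname{Re}x)$ on $D_{k+1}^\ell$.*

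*Proof.* The derivative $(\log\Lambda')'(z)=-\tanh((z-L)/2)$ has modulus at most one when $|\operatorname{Im}z|\le1$. Hence, for real $y$ and $|z|\le1$,
$$
|\Lambda'(y+z)-\Lambda'(y)|\le(e^{|z|}-1)\Lambda'(y).
$$
This gives holomorphy and the bound on $\Phi_k$.

Each of $p_k,\rho_k,v_k$ is the convolution of the kernel with a nonnegative measure, which proves the first part of (i). For $p_k$ that measure is the probability measure $d\,\mathbb E\psi_j(\widehat{\mathcal T}F)$. It dominates $\frac12dF$, because $\psi_j'\ge1/2$ and $\mathcal TF=F$. This proves the second part.

For (ii), note that $\widehat{\mathcal T}\Phi_k=\mathcal K_{w_{k+1}}\psi_j(\widehat{\mathcal T}F)-jb$. The first bound follows from the Cauchy–Schwarz inequality and $\operatorname{Var}\psi_j(\widehat{\mathcal T}F)\le\frac94\operatorname{Var}\widehat{\mathcal T}F$. The second follows from $\rho_k^2\le\rho_k$ and (7). ∎
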